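# Limits of Fair Exploration in Oracle-Efficient Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash regret guarantees for linear bandits rest on an observation of Sawarni, Pal and Barman: sampling via the John ellipsoid secures, in every round, a $1/(d+1)$ share of the optimal reward. Many arm sets admit a far larger share. We prove that an efficient algorithm cannot in general collect it.

We construct arm sets on which a fixed distribution over three arms secures a $1/3$ share for every non-negative linear reward. Yet every algorithm that accesses the arms through polynomially many optimization or separation queries is held to a share of $O(\log d/d)$. With Gaussian noise this lasts for $\Omega(d^2/\mu^{*2})$ rounds, where $\mu^*$ is the optimal reward. With Bernoulli rewards, the share in round $t$ is $O(\log d/d+t\mu^*/d^2)$.

Together with matching algorithms, these bounds determine the minimax rates of oracle-efficient learning over polynomial horizons $T$. Under sub-Gaussian noise, Nash regret is $\Theta(d\sqrt{\log d/T})$, which is strictly larger than average regret. For every $q>0$, the $(-q)$-mean regret is $\widetilde\Theta(d^{1+q/2}/\sqrt T)$. On the same arm sets, an algorithm that knows the arms achieves $O_q(d/\sqrt T)$.

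## 1 Introduction

When the rounds of a bandit algorithm serve different people, the total reward says little about how each person fares. Nash regret [BKMS23] addresses this by comparing the optimum with the geometric mean of the per-round expected rewards. Power means with a negative exponent $-q$ give stricter objectives of the same kind [KJBT24].

Sawarni, Pal and Barman [SPB23] introduced Nash regret to linear bandits. The main difficulty is to protect the early rounds, in which nothing is yet known. Their algorithm LinNash does so by sampling arms whose mean is the center of the John ellipsoid, which earns a $1/(d+1)$ share of the optimum [SPB23, Lemma 5]. Sarkar, Pandey and Ray Chowdhury [SPR26] use the same device under sub-Gaussian noise. They obtain Nash regret $\widetilde O(d/\sqrt T)$ and $(-q)$-mean regret $\widetilde O(d^{1+q/2}/\sqrt T)$. The latter bound charges for a share of $1/d$ during about $d^2/\mu^{*2}$ rounds.

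This accounting looks wasteful. The share $1/d$ is forced by the simplex, which is learned quickly. The duration $d^2/\mu^{*2}$ is forced by the ball, whose center earns a share of $1/2$. One might therefore hope to choose a better center, or to let the share grow as rewards are observed. The second idea does succeed for multi-armed bandits [SDR26].

We show that these hopes meet a computational obstacle. LinNash runs in polynomial time when the arms are listed explicitly. Infinite or very large arm sets are instead accessed through an oracle, and in that model the two worst cases occur together.

### 1.1 Our Contributions and Techniques

Let $d^2\le T\le\mathrm{poly}(d)$, and allow a sufficiently large polynomial number of oracle calls. We obtain the following minimax values over compact arm sets. All entries are capped at a constant, and $q>0$ is fixed.

| | Sub-Gaussian rewards | Rewards in $[0,1]$ |
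|---|---|---|
| Share in round $t$ | $\widetilde\Theta(1/d)$ until $t\asymp d^2/\mu^{*2}$ | $\widetilde\Theta(1/d+t\mu^*/d^2)$ |
| Nash regret | $\Theta(d\sqrt{\log d/T})$ | $\widetilde\Theta(d/\sqrt T)$ |
| $(-q)$-mean regret | $\widetilde\Theta(d^{1+q/2}/\sqrt T)$ | $\widetilde\Theta(d/\sqrt T+d^{1+q}/T)$ |

The lower bound $d/\sqrt T$ is classical [DHK08]. The other lower bounds are Theorems 1 and 2, and the upper bounds are Theorem 3. They have three consequences.

- **The John ellipsoid share cannot be improved efficiently**, beyond a logarithmic factor, even under the promise that a share of $1/3$ is available.
- **Nash regret is strictly harder than average regret for efficient algorithms** under sub-Gaussian noise. With at most $K$ arms, $d^2\le K\le e^d$, the Nash rate is $\Theta(\sqrt{d\log K\log d/T})$. The average rate is $O(\sqrt{d\log K/T})$.
- **Stricter fairness has a polynomial computational price.** On our arm sets, oracle access costs a factor $\widetilde\Omega(d^{q/2})$ in regret under Gaussian noise. With Bernoulli rewards, small constant regret needs $\widetilde\Omega(d^{1+q})$ rounds instead of $O(d^2)$.

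The lower bounds count only oracle calls and use no complexity assumption. We make no claim that they hold under unrestricted access to the arms.

Our construction modifies a ball in a hidden direction $u$. It adds an apex at distance about $\sqrt d$, and it cuts the ball down to a slab of width about $1/\sqrt d$. Neither change is visible to the oracle. The cut allows a reward function that is non-negative and yet about $d$ times larger at the apex than at any other arm.

Rewards do leak information about $u$, and the learner can feed that information back into the oracle. We need to show that this fails except with probability $O(1/d)$. A direct bound on the expected information gain is too weak for this. Our main tool is an exponential inequality for the posterior mean under adaptive sampling (Lemma 4).

### 1.2 Other Related Work

For $k$-armed bandits, the $(-q)$-mean regret is $\widetilde\Theta(\sqrt{k^{\max\{1,q\}}/T})$ to leading order [SDR26]. This result and [DHK08] give the best previous lower bound for linear bandits that we know of, namely $\max\{d,d^{q/2}\}/\sqrt T$. Average regret $O(d/\sqrt T)$ is attainable without logarithms [Wan26], even with an optimization oracle [Gop26].

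Hiding a spike from an oracle is a classical way to prove that radii are hard to approximate [BGK+01]. The best initial share is governed by the Minkowski center [BF08, BK13], so the case $t=1$ of Theorem 1 is a query lower bound for approximating that center. The ratio $d/\log N$ also appears in a bound of Huang and Rudelson [HR26] on approximating centered bodies by polytopes with $N$ vertices. High-probability limits on early progress were proved for ridge bandits in [RHJR23], where the obstacle is a nonlinear link.

Our algorithms adapt known ingredients: barycentric spanners [AK08], sequential design updates [Wyn70], designs based on Gaussian width [WKJ21], reweighting of arms by estimated gaps [ZFLM22], and randomly ordered pairs of rounds [SDR26].

## 2 Problem Formulation and Preliminaries

Throughout, $d\ge3$ and $T\ge4$. The letters $c,C$ denote positive absolute constants, and a subscript $q$ permits dependence on $q$. We write $|\cdot|$ for the Euclidean norm.

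The arm set $\mathcal X\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. Arm $x$ has mean reward $f(x)=\langle x,\theta^*\rangle\in[0,1]$, and $\mu^*=\max_{\mathcal X}f>0$. In round $t$ the algorithm pulls $X_t\in\mathcal X$ and observes an independent reward with mean $f(X_t)$. Put
$$m_t=\mathbb E f(X_t),\qquad a_t=m_t/\mu^*.$$
We call $a_t$ the *share* of round $t$. Nash regret and $(-q)$-mean regret are
$$R^0_T=\mu^*-\Big(\prod_{t=1}^T m_t\Big)^{1/T},\qquad R^q_T=\mu^*-\Big(\frac1T\sum_{t=1}^T m_t^{-q}\Big)^{-1/q}.$$

A distribution $U$ on $\mathcal X$ is *$\phi$-safe* if $\mathbb E_U\langle x,\theta\rangle\ge\phi\max_{\mathcal X}\langle x,\theta\rangle$ for every $\theta$ that is non-negative on $\mathcal X$. An arm set is $\phi$-safe if it has such a distribution.

We study two reward models. Rewards in $[0,1]$ are $1$-sub-Poisson in the sense of [SPB23], and there our lower bounds use Bernoulli rewards. Rewards with $1$-sub-Gaussian noise are the model of [SPR26], and there our lower bounds use $N(0,1)$ noise.

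### 2.1 Oracle Access

An instance comes with two oracles.

- The *optimization oracle* takes $y$ and returns an arm maximizing $\langle x,y\rangle$.
- The *separation oracle* takes $w$. It either writes $w$ as a convex combination of at most $d+1$ arms, or returns $y$ with $\langle w,y\rangle>\max_{\mathcal X}\langle x,y\rangle$.

A *$Q$-call algorithm* makes at most $Q\ge1$ oracle calls, at any times during the $T$ rounds. It may be randomized and use unlimited computation. It knows $d$, $T$, and a bound $K\in[d^2,\infty]$ on the number of arms. We write
$$L=\ln(dQT),\qquad W=\sqrt{d\min\{d,\ln K\}}.$$
Thus $W=d$ when the number of arms is unrestricted.

### 2.2 From Shares to Regret

Let $\ell_0(a)=\ln(1/a)$ and $\ell_q(a)=(a^{-q}-1)/q$. These functions are convex and decreasing, and $\ell_q\ge\ell_0\ge0$ on $(0,1]$. Set $\ell_q(0)=\infty$.

**Lemma 1.** *For $q\ge0$, let $\bar\ell=\frac1T\sum_t\ell_q(a_t)$. Then*
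$$c_q\,\mu^*\min\{1,\bar\ell\}\le R_T^q\le\mu^*\min\{1,\bar\ell\}.$$

*Proof.* We have $R_T^q=\mu^*G(\bar\ell)$, where $G(y)=1-(1+qy)^{-1/q}$, or $G(y)=1-e^{-y}$ if $q=0$. The function $G$ is increasing, concave and at most $1$, with $G(0)=0$ and $G'(0)=1$. Take $c_q=G(1)$. ∎

### 2.3 Strongly Log-Concave Distributions

**Lemma 2** ([BL76]). *Let $u\in\mathbb R^n$ have mean $\bar u$ and density proportional to $e^{-n|u|^2/2-F(u)}$, with $F$ convex. Then $\mathrm{Cov}(u)\preceq I/n$. Moreover, for $|v|\le1$ and $r>0$,*
$$\mathbb P\{|\langle v,u-\bar u\rangle|>r\}\le2e^{-nr^2/2}.$$

The first claim is the Brascamp–Lieb inequality. It also applies to every exponential tilt of the density. This bounds the second derivative of the log-moment generating function and gives the second claim.

## 3 Our Construction and Main Results

Subsection 3.1 defines the hard instances. Subsection 3.2 shows that their hidden direction stays hidden. The lower bounds are derived in Subsection 3.3.

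### 3.1 Part I: Hiding an Apex and a Cut

Let $n=d-1$, and let $\mathcal B$ be the unit ball of $\mathbb R^n$. A *base of radius $\rho$* is a compact set $A=-A\subseteq\mathcal B$ that contains $e_1,\dots,e_n$ and satisfies $\mathrm{conv}(A)\supseteq\rho\mathcal B$.

For $K=\infty$ we take $A=\mathcal B$ and $\rho=1$.

For finite $K$ and large $d$ we use a standard block construction (cf. [Koc94]). Put $k=\min\{n,\lfloor\log_5(K/4d)\rfloor\}$, and split the coordinates into $\lceil n/k\rceil$ blocks of size at most $k$. In each block take a $1/2$-net of the unit sphere with at most $5^k$ points. Let $A$ consist of these points, the vectors $e_i$, and their negatives. Then $A$ has at most $K-1$ points. Every unit vector has norm at least $\sqrt{k/2n}$ on some block, and hence inner product at least $\frac78\sqrt{k/2n}$ with some net point. We may therefore take $\rho=\frac12\sqrt{k/n}$.

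In both cases $cW\le\rho n\le W$.

Fix parameters $\mu$ and $s$ with
$$0<\mu\le\frac14,\qquad\frac{32L}{\rho n}\le s\le\frac17.\tag{1}$$
Put $\varepsilon=\sqrt{\rho s}$, $\beta=s\mu$ and $b=n\varepsilon^2\ge32L$. The hidden direction ranges over
$$\mathcal U=\{u\in\mathbb R^n:\ \tfrac12\le|u|^2\le2,\ \|u\|_\infty\le\varepsilon\}.$$
For $u\sim N(0,I/n)$, Chebyshev's inequality and a union bound give $\mathbb P\{u\notin\mathcal U\}\le8/n+2ne^{-b/2}\le1/2$. Here we used that (1) forces $n\ge224$.

For $u\in\mathcal U$, define the arm set and the linear reward function
$$\mathcal X_u=\{(1,z):z\in A,\ |\langle z,u\rangle|\le\varepsilon\}\ \cup\ \{(1,\rho u/\varepsilon)\},\qquad f(1,z)=\beta\Big(2+\frac{\langle z,u\rangle}{\varepsilon}\Big).$$
We call the last arm the *apex* and the others *ordinary*. The arms $(1,\pm e_i)$ are ordinary, so $\mathcal X_u$ spans $\mathbb R^d$.

**Lemma 3.** *Ordinary arms have means in $[\beta,3\beta]$, and $\mu/2\le\mu^*\le3\mu$. The uniform distribution on $(1,e_1)$, $(1,-e_1)$ and the apex is $1/3$-safe.*

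*Proof.* The first claim is immediate, and the second holds because the apex has mean $\mu(2s+|u|^2)$.

Let $h$ be any linear function that is non-negative on $\mathcal X_u$. Ordinary arms come in pairs with $h(1,z)+h(1,-z)=2h(1,0)$. Hence $\max h\le2h(1,0)+h(\text{apex})$. The right side is three times the mean of $h$ under the stated distribution. ∎

When $\rho=1$, we have $|\theta^*|\max_{\mathcal X_u}|x|\le\mu(2\varepsilon+\sqrt2)(\varepsilon+\sqrt2)\le1$. After rescaling, these instances therefore also meet the norm assumptions of [SPR26].

### 3.2 Part II: Posterior Drift under Adaptive Sampling

The next lemma bounds the posterior mean in terms of the posterior expectation of a fixed function. That expectation is a martingale, however the arms are chosen.

**Lemma 4.** *Let $\pi$ have mean $\bar u$ and density proportional to $e^{-n|u|^2/2-F(u)}$ on $\mathbb R^n$. Suppose that $F$ is convex and differentiable, and that for some $H\succeq0$,*
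$$F(w)\le F(u)+\langle\nabla F(u),w-u\rangle+\tfrac12(w-u)^\top H(w-u)\quad\text{for all }u,w.$$
*Then*
$$2^{-n/2}\,\mathbb E_\pi e^{n|u|^2/4}\ \ge\ \exp\Big(\frac{n|\bar u|^2}{4}-\frac{\operatorname{tr}H}{n}\Big).$$

*Proof.* Let $Z$ be the normalizing constant of $\pi$. The left side equals $2^{-n/2}Z^{-1}\int e^{-n|w|^2/4-F(w)}\,dw$. Substituting $w=\bar u+\sqrt2(u-\bar u)$ turns it into
$$\mathbb E_\pi\exp\Big(\frac n2|u|^2-\frac n4|w|^2+F(u)-F(w)\Big).$$
We apply Jensen's inequality. Let $\mathbf C$ be the covariance of $\pi$. The quadratic terms have expectation
$$\tfrac n2\big(|\bar u|^2+\operatorname{tr}\mathbf C\big)-\tfrac n4\big(|\bar u|^2+2\operatorname{tr}\mathbf C\big)=\tfrac n4|\bar u|^2.$$
Convexity gives $\mathbb EF(u)\ge F(\bar u)$. The hypothesis on $H$ gives $\mathbb EF(w)\le F(\bar u)+\operatorname{tr}(H\mathbf C)$. Finally, $\operatorname{tr}(H\mathbf C)\le\operatorname{tr}H/n$ by Lemma 2. ∎

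We now specify the oracles. Fix any oracles for the uncut set $\mathcal X_0=\{1\}\times A$. The oracles for $\mathcal X_u$ give the same answer whenever that answer is valid for $\mathcal X_u$. Otherwise they give any valid answer.

**Lemma 5.** *Assume (1), and draw $u$ from $N(0,I/n)$ conditioned on $\mathcal U$. Put*
$$t^*=\frac{(\rho n)^2}{32\mu^2}\ \text{ for Gaussian rewards},\qquad t^*=\frac{s(\rho n)^2}{800\mu}\ \text{ for Bernoulli rewards}.$$
*Every $Q$-call algorithm satisfies $\mathbb E_u[a_t]\le7s$ for all $t\le\min\{T,t^*\}$.*

*Proof.* **Step 1: an ideal experiment.** Draw $u\sim N(0,I/n)$ without conditioning, and answer all oracle calls as for $\mathcal X_0$. If the $i$-th pull is $(1,z)\in\mathcal X_0$, set $z_i=z$. Otherwise set $z_i=0$. Put $y_i=\langle z_i,u\rangle/\varepsilon$.

In the Gaussian case the reward is drawn from $N(\beta(2+y_i),1)$. In the Bernoulli case it has mean $\psi(y_i)$, where, with $\bar y=1/(2\beta)-2\ge1$,
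$$\psi(y)=\begin{cases}\beta e^{1+y},&y\le-1,\\ \beta(2+y),&-1\le y\le\bar y,\\ 1-\frac12e^{-2\beta(y-\bar y)},&y\ge\bar y.\end{cases}$$
The function $\psi$ is continuously differentiable. On the three pieces, $(-\ln\psi)''$ is non-negative and at most $0$, $1$ and $8\beta^2$, respectively. Likewise, $(-\ln(1-\psi))''$ is non-negative and at most $\beta/(1-\beta)^2$, $4\beta^2$ and $0$. Since $\beta\le1/28$, away from the two junctions we have
$$0\le(-\ln\psi)''\le1,\qquad0\le(-\ln(1-\psi))''\le2\beta.\tag{2}$$

**Step 2: probes and coupling.** We record certain vectors of norm at most one, called *probes*, with the convention $0/|0|=0$.

- For an optimization call $(y_0,y')$ with answer $(1,z)$, record $z$ and $y'/|y'|$.
- For a separation call answered by a convex combination, record $z$ for each arm $(1,z)$ in it.
- For a separation call answered by a vector $(y_0,y')$, record $y'/|y'|$.
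- For a pull of $(1,z)$, record $z/|z|$ before the reward is drawn.

There are at most $(d+1)Q+T\le3e^L$ probes. A probe $v$ is a *hit* if $|\langle v,u\rangle|>\varepsilon$.

Fix $u\in\mathcal U$. Until the first hit, every arm returned by the oracles belongs to $\mathcal X_u$. Also, if $y'/|y'|$ is not a hit, then
$$\langle\rho u/\varepsilon,y'\rangle\le\rho|y'|\le\max_{z\in A}\langle z,y'\rangle.$$
So the apex invalidates neither a maximizer nor a separating vector.

A pull of the apex is a hit, since $|u|>\varepsilon$. A pull of an ordinary arm has the same reward distribution in both experiments. Hence the real and ideal runs can be coupled to agree until the first hit. If no hit occurs up to and including the $t$-th pull, that pull has mean at most $3\beta\le6s\mu^*$.

Let $p$ be the probability, in the ideal experiment, of a hit by the $t$-th pull. Conditioning on $\mathcal U$ at most doubles this probability, so
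$$\mathbb E_u[a_t]\le6s+2p.\tag{3}$$

**Step 3: the posterior.** Let $\mathcal F_j$ be generated by the algorithm's random seed and the first $j$ ideal rewards. The ideal oracle answers do not depend on $u$. The posterior given $\mathcal F_j$ therefore has the form in Lemma 4, where $F$ is the negative log-likelihood. Denote its mean by $\bar u_j$ and its curvature bound by $H_j$.

For Gaussian rewards, take $H_j=(\beta/\varepsilon)^2\sum_{i\le j}z_iz_i^\top$. For $j\le t^*$, the definition of $t^*$ gives
$$\operatorname{tr}H_j\le nb/32.\tag{4}$$

For Bernoulli rewards $r_i$, (2) allows $H_j=\varepsilon^{-2}\sum_{i\le j}(r_i+2\beta)z_iz_i^\top$. Let $S$ count the successes in rounds $i\le t$ with $|y_i|\le1$. Given $u$ and the past, each such round succeeds with probability at most $3\beta$. Thus $\mathbb Ee^S\le e^{6\beta t}$. Since $\beta t\le b^2/800$,
$$\mathbb P\{S>b^2/64\}\le e^{-b^2/128}\le e^{-b/32}.$$
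If $S\le b^2/64$ and none of the first $j\le t$ pulls is a hit, then
$$\operatorname{tr}H_j\le\varepsilon^{-2}\Big(\frac{b^2}{64}+\frac{b^2}{400}\Big)\le\frac{nb}{32},$$
so (4) holds here too.

**Step 4: hits are rare.** The process
$$M_j=2^{-n/2}\,\mathbb E\big[e^{n|u|^2/4}\mid\mathcal F_j\big]$$
is a non-negative martingale with mean $1$. By Ville's inequality, it ever reaches $e^{b/32}$ with probability at most $e^{-b/32}$. If $M_j<e^{b/32}$ and (4) holds, then Lemma 4 gives $n|\bar u_j|^2/4<b/16$. That is, $|\bar u_j|<\varepsilon/2$.

Suppose that the first hit $v$ is recorded after $j<t$ rewards. Outside the two exceptional events above, it must satisfy $|\langle v,u-\bar u_j\rangle|>\varepsilon/2$. Each probe is determined by the history at the time it is recorded. By Lemma 2, each probe satisfies this inequality with probability at most $2e^{-b/8}$. Therefore
$$p\le2e^{-b/32}+6e^{L-b/8}\le8e^{-L}\le 8/d\le s/4.$$
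Substituting in (3) completes the proof. ∎

### 3.3 Main Results

**Theorem 1.** *Let $K=\infty$, $0<\mu\le1/4$ and $t\le T$. For every $Q$-call algorithm and each case below, there is an instance with a $1/3$-safe arm set and $\mu^*\in[\mu/2,3\mu]$ on which the stated bound holds.*

1. *With Bernoulli rewards, $a_t\le C\,(L/d+t\mu/d^2)$.*
2. *With Gaussian rewards, $a_t\le CL/d$, provided that $t\le(d-1)^2/(32\mu^2)$.*

*Proof.* Take $A=\mathcal B$. In the first case put $s=\max\{32L/n,\ 800t\mu/n^2\}$, and in the second put $s=32L/n$. If $s>1/7$, the claim is trivial because $a_t\le1$. Otherwise $t\le t^*$, and Lemma 5 provides a $u$ with $a_t\le7s$. Lemma 3 gives the remaining properties. ∎

In particular, securing a constant share in the first round on all $1/3$-safe arm sets takes $e^{\Omega(d)}$ oracle calls.

**Theorem 2.** *Let $q\ge0$ and $K\in[d^2,\infty]$, and suppose that $W/L$ exceeds a sufficiently large absolute constant. For every $Q$-call algorithm and each case below, there is an instance with a $1/3$-safe set of at most $K$ arms on which the stated bound holds.*

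1. *With Gaussian rewards,*
$$R^0_T\ge c\min\Big\{1,\ W\sqrt{\frac{\ln(W/L)}{T}}\Big\}.$$
2. *With Gaussian rewards and $q>0$,*
$$R_T^q\ge c_q\min\Big\{1,\ \frac{W}{\sqrt T}\Big(\frac WL\Big)^{q/2}\Big\}.$$
3. *With Bernoulli rewards and $q>0$,*
$$R_T^q\ge c_q\min\Big\{1,\ \frac{LW}{T}\Big(\frac WL\Big)^{q}\Big\}.$$

*Proof.* Put $s=32L/(\rho n)$ and $\omega=\ell_q(7s)$, with $q=0$ in case 1. The assumption on $W/L$ gives $7s\le1/2$, so $\omega\ge\ln2$. It also gives $\omega\ge c\ln(W/L)$ for $q=0$, and $\omega\ge c_q(W/L)^q$ for $q>0$. Choose
$$\mu=\min\Big\{\frac14,\ \rho n\sqrt{\frac\omega T}\Big\}\ \text{ (Gaussian)},\qquad\mu=\min\Big\{\frac14,\ \frac{L\rho n\,\omega}{T}\Big\}\ \text{ (Bernoulli)}.$$
In both cases $t^*\ge\max\{1,T/(32\omega)\}$, so $\lfloor t^*\rfloor\ge T/(64\omega)$.

By Lemma 5 and Jensen's inequality, $\mathbb E_u\ell_q(a_t)\ge\omega$ for every $t\le\min\{T,t^*\}$. The other terms of $\bar\ell$ are non-negative, so
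$$\mathbb E_u\bar\ell\ge\omega\min\{1,\lfloor t^*\rfloor/T\}\ge1/64.$$
Some $u$ therefore has $\bar\ell\ge1/64$. For this $u$, Lemmas 1 and 3 give $R_T^q\ge c_q\mu$. The three bounds follow from the choice of $\mu$. ∎

## 4 Matching Upper Bounds

The algorithms of [SPB23, SPR26] use John ellipsoids and optimal designs for the whole arm set, so they do not directly give upper bounds in our model. This section shows that neither object is needed. Put $\Gamma=\sqrt{W^2+d\ln T}$. Note that $\Gamma=O(W)$ when $T\le\mathrm{poly}(d)$.

**Theorem 3.** *Each of the following guarantees is achieved with $\mathrm{poly}(d,T)$ optimization calls and real arithmetic operations. In each case we also have $\mu^*-m_t\le C\Gamma/\sqrt t$ for all $t\le T$, so the average regret is $O(\Gamma/\sqrt T)$.*

1. *For sub-Gaussian rewards, $a_t\ge1/(16d)$. Moreover, $R_T^0=O(\Gamma\sqrt{\ln d/T})$, and $R_T^q=O_q(\Gamma d^{q/2}/\sqrt T)$ for $q>0$.*
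2. *For rewards in $[0,1]$, $a_t\ge c\min\{1,\ 1/d+t\mu^*/(d^2\ln d)\}$. Moreover, for $q>0$,*
$$R^0_T\le R_T^q=O_q\Big(\frac\Gamma{\sqrt T}+\frac{(d^{1+q}+d^2\ln d)\ln d}{T}\Big).$$
3. *If a $1/3$-safe distribution is supplied, then in either model $a_t\ge1/24$ and $R_T^q=O_q(\Gamma/\sqrt T)$ for all $q\ge0$.*

By Lemma 3, part 3 applies to an algorithm that knows $\mathcal X_u$. It holds for every admissible parameter on $\mathcal X_u$, and not only for the one used in Section 3. The gap between part 3 and Theorem 2 is thus due to oracle access alone.

Our replacement for an optimal design is a design that passes random tests. For a compact set $\mathcal Y$, write $\|v\|_{\mathcal Y}=\max_{y\in\mathcal Y}|\langle y,v\rangle|$. A *threshold query* $(v,\tau)$ returns a point $y\in\mathcal Y$ with $|\langle y,v\rangle|>\tau$, if one exists.

A *design* is a finitely supported distribution $\lambda$ on $\mathcal Y$ whose matrix $\Sigma=\mathbb E_\lambda yy^\top$ is invertible. A *test* draws a threshold query from a distribution that may depend on $\lambda$. The test *fails* if the query returns a point with $y^\top\Sigma^{-1}y>6d$.

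**Lemma 6.** *Suppose that we are given $J$ tests, $\delta\in(0,1)$, and a design with matrix $\Sigma_0$ such that $\max_{\mathcal Y}y^\top\Sigma_0^{-1}y\le B$. With $\mathrm{poly}(d,\log B,J,1/\delta)$ threshold queries, one can find a design with at most $d\log_2B$ additional support points and the following property. With probability at least $1-\delta$, each test has failure probability at most $\delta$ on this design.*

*Proof.* Run each test $k=\lceil\delta^{-1}\ln((1+d\log_2B)/\delta)\rceil$ times, and accept if none fails. On a failure with point $y$, replace $\lambda$ by $(1-\frac1{2d})\lambda+\frac1{2d}\mathbf 1_y$ and restart.

An update multiplies $\det\Sigma$ by at least $(1-\frac1{2d})^d(1+3)\ge2$. Every design satisfies $\operatorname{tr}(\Sigma_0^{-1}\Sigma)\le B$, and hence $\det\Sigma\le B^d\det\Sigma_0$. There are therefore at most $d\log_2B$ updates. A design on which some test fails with probability above $\delta$ is accepted with probability at most $e^{-k\delta}$. A union bound over the designs tried finishes the proof. ∎

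The next two lemmas are proved in Appendices A and B. Their algorithms are efficient in the sense of Theorem 3.

**Lemma 7.** *In either reward model, let $\mathsf P$ be an efficient policy with shares $a_t^{\mathsf P}$. There is an efficient algorithm that satisfies, for all $t\le T$,*
$$a_t\ge\tfrac18\,a^{\mathsf P}_{\lceil t/2\rceil}\qquad\text{and}\qquad\mu^*-m_t\le C\Gamma/\sqrt t.$$

**Lemma 8.** *For rewards in $[0,1]$, there is an efficient policy with $a_t\ge c\min\{1,\ 1/d+t\mu^*/(d^2\ln d)\}$ for all $t\le T$.*

We also use the following result of [AK08]. With $O(d^2\log d)$ optimization calls one can find a *spanner*: arms $x^{(1)},\dots,x^{(d)}$ such that every arm is a linear combination of them with coefficients in $[-2,2]$. Since $f\ge0$, we get $\mu^*\le2\sum_if(x^{(i)})$. The uniform distribution on a spanner is therefore $1/(2d)$-safe.

*Proof of Theorem 3.* We apply Lemma 7. Put $t_0=(2C\Gamma/\mu^*)^2$, with $C$ from that lemma. For $t>t_0$ we have $a_t\ge1/2$, and hence $\ell_q(a_t)\le2^{q+1}(1-a_t)$. Lemma 1 gives
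$$R_T^q\le\min\Big\{\mu^*,\ \frac{\mu^*}{T}\sum_{t\le \min\{t_0,T\}}\ell_q(a_t)\Big\}+O_q\Big(\frac\Gamma{\sqrt T}\Big).\tag{5}$$

Suppose that $\mathsf P$ samples from a $\phi$-safe distribution. Then the sum is at most $t_0\ell_q(\phi/8)$. Bounding the minimum by the geometric mean yields $R_T^q=O_q(\Gamma\sqrt{\ell_q(\phi/8)/T})$. Parts 1 and 3 follow with $\phi=1/(2d)$ and $\phi=1/3$.

For part 2, take $\mathsf P$ from Lemma 8 and put $t_1=d^2\ln d/\mu^*$. The sum in (5) is at most
$$C_q\Big(t_0+\int_0^{t_1}\min\{d,t_1/t\}^q\,dt\Big)=O_q\big(t_0+t_1(d^{q-1}+\ln d)\big).$$
As before, the term $t_0$ contributes $O_q(\Gamma/\sqrt T)$. The other term gives the rest of the bound. Finally, $R^0_T\le R^q_T$ by the power mean inequality. ∎

## 5 Conclusion and Future Work

Under oracle access, the initial share provided by the John ellipsoid is optimal up to a logarithm, even on arm sets that admit a constant share. Under Gaussian noise it remains optimal for a constant fraction of the entire learning period. Consequently, the exponent $1+q/2$ in the bound of [SPR26] cannot be lowered by any efficient algorithm.

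It would be interesting to remove the logarithmic gaps for $q>0$, and to prove a similar barrier for explicitly described arm sets under a standard hardness assumption. Our results also leave open the worst-case $(-q)$-mean regret under unrestricted access to the arms.

## A Proof of Lemma 7

Put $g(x)=\mu^*-f(x)$ and $\delta=T^{-3}$. Phase $j=0,1,\dots$ uses $\Delta=2^{-j}$ and $N=\lceil C_0\Gamma^2\rceil4^j$, where $C_0$ is a large constant. It lasts $4N$ rounds.

The phase starts from an estimate $\widehat\theta$, which is $0$ in phase $0$. Let $\widehat x$ maximize $\langle x,\widehat\theta\rangle$ over $\mathcal X$, and put $\widehat g(x)=\langle\widehat x-x,\widehat\theta\rangle\ge0$. We maintain the invariant
$$|\widehat g(x)-g(x)|\le\tfrac12(\Delta+g(x))\quad\text{for all }x\in\mathcal X.\tag{6}$$
It holds in phase $0$ because $g\le1$.

**Shrinking the arms.** Define
$$w(x)=\frac{\Delta}{\Delta+\widehat g(x)},\qquad y(x)=\widehat x+w(x)(x-\widehat x),\qquad\mathcal Y=y(\mathcal X).$$
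To *play* $y(x)$, pull $x$ with probability $w(x)$ and $\widehat x$ otherwise. The reward has mean $\langle y(x),\theta^*\rangle$. Its noise is $2$-sub-Gaussian, since $f\in[0,1]$. Under (6) we have $g(\widehat x)\le\Delta$ and $w(x)g(x)\le2\Delta$. So every point of $\mathcal Y$ has gap at most $3\Delta$.

After multiplication by $\Delta+\widehat g(x)$, the inequality $\langle y(x),v\rangle>\tau$ becomes affine in $x$. A threshold query on $\mathcal Y$ therefore costs two optimization calls.

**The design.** Start from the uniform design on $\widehat x,y(x^{(1)}),\dots,y(x^{(d)})$, where the $x^{(i)}$ form a spanner. Under (6) we have $w\ge\Delta/3$. Every point of $\mathcal Y$ is then a combination of these $d+1$ points whose coefficients have total absolute value at most $12d/\Delta$. So we may take $B=(d+1)(12d/\Delta)^2$.

Apply Lemma 6 with the single test $v\sim N(0,\Sigma^{-1})$, $\tau=C_1\Gamma$. We allow at most $d\log_2B$ updates whether or not (6) holds, so the procedure is always efficient. Every phase that is reached has $4^j\le T$. The support therefore has size $O(d\ln(dT))\le N$.

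Let $\mathcal Y_0=\{y\in\mathcal Y:y^\top\Sigma^{-1}y\le6d\}$. Each of the following bounds holds with probability at least $1-\delta$:
$$\|v\|_{\mathcal Y_0}\le\sqrt{6d}\,\big(\sqrt d+\sqrt{2\ln(1/\delta)}\big),\qquad\|v\|_{\mathcal Y_0}\le\sqrt{12d\ln(2K/\delta)}.$$
The first follows from Cauchy–Schwarz and the Gaussian norm tail, and the second from a union bound. Choose $C_1$ so that $\tau$ exceeds the smaller of the two. A returned point either lies in $\mathcal Y_0$ or makes the test fail. When the conclusion of Lemma 6 holds, we therefore have
$$\mathbb P\{\|v\|_{\mathcal Y}>\tau\}\le2\delta.$$

Put $k=\ln(1/\delta)$. The last bound shows that the median of $\|v\|_{\mathcal Y}$ is at most $\tau$. It also shows that each Gaussian variable $\langle y,v\rangle$, $y\in\mathcal Y$, has standard deviation at most $C\tau/\sqrt k$. Gaussian concentration about the median now gives
$$\big(\mathbb E\|v\|_{\mathcal Y}^k\big)^{1/k}\le C\tau.\tag{7}$$

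**Estimation.** Play each support point $\lceil N\lambda_y\rceil$ times. Pad with plays of $\widehat x$ to obtain exactly $2N$ *learning plays* $y_i$. Let $V=\sum_iy_iy_i^\top\succeq N\Sigma$. The next estimate is the least squares estimate from these plays. Its error is $\zeta=\sum_i\xi_iV^{-1}y_i$, where the $\xi_i$ are independent, centered and $2$-sub-Gaussian.

By symmetrization and the contraction principle [LT91, Lemmas 6.3 and 4.6], the $L^k$ norm of $\|\zeta\|_{\mathcal Y}$ is at most an absolute constant times its value for standard Gaussian $\xi_i$. That Gaussian vector has covariance $V^{-1}\preceq\Sigma^{-1}/N$. Hence (7) gives $(\mathbb E\|\zeta\|_{\mathcal Y}^k)^{1/k}\le C\tau/\sqrt N$. For large $C_0$, Markov's inequality yields $\|\zeta\|_{\mathcal Y}\le\Delta/24$ with probability at least $1-\delta$.

On that event, since $\widehat x\in\mathcal Y$, every arm satisfies
$$|\langle x-\widehat x,\zeta\rangle|\le\frac{\Delta+\widehat g(x)}{12}\le\frac{\Delta+g(x)}8.$$
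The new estimated gap of $x$ is $\max_{x'}\{g(x)-g(x')+\langle x'-x,\zeta\rangle\}$. By the last display, it is at most $g(x)+\Delta/4+g(x)/8$. Taking $x'$ optimal shows that it is at least $g(x)-\Delta/4-g(x)/8$. So (6) holds in the next phase.

Let $\mathcal E_j$ be the event that (6) holds in phases $0,\dots,j$. We have shown that $\mathbb P(\mathcal E_j)\ge1-2j\delta\ge1-1/T$.

**Scheduling.** Group the rounds into consecutive pairs. In each pair, a fair coin selects the round used for the next learning play. If $\max_x\widehat g(x)\le10\Delta$, which one oracle call decides, the other round executes the next step of $\mathsf P$. Otherwise it pulls $\widehat x$. The policy $\mathsf P$ sees only its own rewards. Its run, the learning plays, and the coins can therefore be generated independently.

Let round $t$ lie in phase $j$. Then $t\le16N/3$, so $\Delta\le C\Gamma/\sqrt t$. Under (6), $\mathsf P$ is used only when all gaps are at most $21\Delta$. Hence
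$$\mu^*-m_t\le21\Delta+1/T\le C\Gamma/\sqrt t.$$

It remains to bound the share. If $\mu^*>6\Delta$, then on $\mathcal E_j$ every learning play has mean at least $\mu^*/2$. This gives $a_t\ge\frac14\mathbb P(\mathcal E_j)\ge\frac18$.

If $\mu^*\le6\Delta$, then on $\mathcal E_j$, (6) shows that $\mathsf P$ has been used in every phase so far. With probability $1/2$, round $t$ is then step $\lceil t/2\rceil$ of $\mathsf P$. By independence, $a_t\ge\frac12\mathbb P(\mathcal E_j)\,a^{\mathsf P}_{\lceil t/2\rceil}\ge\frac14a^{\mathsf P}_{\lceil t/2\rceil}$. ∎

## B Proof of Lemma 8

**The design.** Apply Lemma 6 to $\mathcal Y=\mathcal X$, starting from the uniform design on a spanner. Here $B=4d^2$, so the final support has size at most $D=\lceil d+d\log_2(4d^2)\rceil$. Take $\delta=1/(12DT)$.

Every test uses $\tau=\sqrt{6d\,v^\top\Sigma v}$. By Cauchy–Schwarz, a test then fails whenever $\|v\|_{\mathcal X}>\tau$. We use the following test vectors.

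- The vector $v=\Sigma^{-1}x$, with $x$ uniform on the support of $\lambda$.
- For each $k\le T$, the vector $v_k=\sum_{i\le k}\sigma_i\Sigma^{-1}x_i$, with independent $x_i\sim\lambda$ and independent uniform signs $\sigma_i$.

We condition on the conclusion of Lemma 6, which costs only a constant factor in the shares.

Since $\delta<1/D$, no support point fails the first test. For such a point,
$$x^\top\Sigma^{-1}x\le\|\Sigma^{-1}x\|_{\mathcal X}\le\sqrt{6d\,x^\top\Sigma^{-1}x},$$
and so $\|\Sigma^{-1}x\|_{\mathcal X}\le6d$. Using $\mathbb E\,v_k^\top\Sigma v_k=kd$, we obtain
$$\mathbb E\|v_k\|_{\mathcal X}\le d\sqrt{6k}+6dk\delta\le3d\sqrt k.\tag{8}$$
Also, $\theta^*=\mathbb E_\lambda[f(x)\Sigma^{-1}x]$. Taking norms shows that $\bar f:=\mathbb E_\lambda f\ge\mu^*/(6d)$.

**A run with parameter $N\le T$.** A run lasts $2N$ rounds and outputs two arms.

1. Pull $N$ independent arms $x_i\sim\lambda$, and convert each reward $r_i$ into a bit $Z_i\sim\mathrm{Bernoulli}(r_i)$. Let $x'$ maximize the inner product with $\widehat\theta=\frac1N\sum_iZ_i\Sigma^{-1}x_i$.
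2. Let $\mathcal S=\{x_i:Z_i=1\}$. Pull each arm of $\mathcal S$ exactly $\lfloor N/|\mathcal S|\rfloor$ more times, and let $x''$ have the best empirical mean in these pulls. Unused rounds are arbitrary, as is $x''$ when $\mathcal S$ is empty.

We claim that
$$\bar f+\mathbb Ef(x')+\mathbb Ef(x'')\ge c\min\Big\{\mu^*,\ \frac{N\mu^{*2}}{d^2\ln d}\Big\}.\tag{9}$$
Put $h=\min\{\mu^*,N\mu^{*2}/(10^4d^2)\}$. If $h\le\mu^*/d$, the bound on $\bar f$ suffices. Otherwise $N\mu^*\ge10^4d$. Call an arm *heavy* if $f(x)>h$, and put $\eta=\mathbb E_\lambda[f(x)\mathbf 1\{x\text{ heavy}\}]$.

*Case 1: $N\eta\le1/4$.* Let $\widetilde\theta$ be $\widehat\theta$ with the terms of heavy arms deleted. The two agree with probability at least $3/4$. The bias satisfies
$$\|\mathbb E\widetilde\theta-\theta^*\|_{\mathcal X}\le6d\eta\le\frac{3d}{2N}.$$
The bits that remain are dominated by independent $\mathrm{Bernoulli}(h)$ bits that are independent of the $x_i$. Symmetrization, the contraction principle and (8) give
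$$\mathbb E\|\widetilde\theta-\mathbb E\widetilde\theta\|_{\mathcal X}\le\frac2N\cdot3d\;\mathbb E\sqrt{\mathrm{Bin}(N,h)}\le6d\sqrt{h/N}\le0.06\mu^*.$$
Thus $\mathbb E\|\widetilde\theta-\theta^*\|_{\mathcal X}\le\mu^*/16$. By Markov's inequality and a union bound, $\|\widehat\theta-\theta^*\|_{\mathcal X}\le\mu^*/4$ with probability at least $1/2$. On that event $f(x')\ge\mu^*/2$, which gives (9).

*Case 2: $N\eta>1/4$.* Heavy arms exist, so $h=N\mu^{*2}/(10^4d^2)$. If $\bar f\ge h/(480\ln D)$, then (9) holds because $\ln D=O(\ln d)$. Assume otherwise.

The set $\mathcal S$ contains a heavy arm with probability at least $1-e^{-1/4}>1/5$. By Markov's inequality, $|\mathcal S|\le10N\bar f$ with probability at least $9/10$. Both events hold with probability at least $1/10$, and then each arm of $\mathcal S$ receives at least $24\ln D/h$ further pulls.

By the multiplicative Chernoff bounds, a heavy arm then has empirical mean at most $h/2$ with probability at most $D^{-2}$. An arm with $f<h/4$ has empirical mean at least $h/2$ with probability at most $D^{-2}$. Since $|\mathcal S|\le D$, we get $f(x'')\ge h/4$ with conditional probability at least $1/2$. Hence $\mathbb Ef(x'')\ge h/80$, which gives (9).

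**The policy.** Pair the rounds, and order each pair by a fair coin. One round of the pair advances the runs with $N=1,2,4,\dots$. The other pulls, with equal probabilities, a sample from $\lambda$, the arm $x'$, or the arm $x''$. These two arms come from the last run completed before the pair. If no run has been completed, that round samples from $\lambda$.

Every round has $m_t\ge\bar f/6\ge\mu^*/(36d)$. For $t\ge5$ the last completed run has $N\ge t/16$, and $m_t$ is at least one sixth of the left side of (9). Together these bounds prove the lemma. ∎
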